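# Sharp Limits of Variance Reduction by Extrapolation for the Stochastic Accelerated Primal Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth, unconstrained, strongly convex strongly concave saddle point problems and the stochastic accelerated primal dual (SAPD) algorithm, with constant stepsizes tied to its momentum parameter $\theta$. Can, Gürbüzbalaban and Aybat proposed to reduce the variance of SAPD by extrapolating two runs. We determine how much variance any combination of runs can remove from the last iterate in the limit $\theta\to1$.

Let $m$ runs share their samples, with values of $1-\theta$ in fixed proportions $1=\gamma_1<\dots<\gamma_m$. Let the coupling condition number be at most $\kappa$, and put $q=\pi/(2\operatorname{arccot}\kappa)$ and $S=\sum_j\gamma_j^{-q}$. Relative to the slowest run, the best worst-case variance lies between $(25qS)^{-1/q}$ and $(3q/S)^{1/q}$. Explicit weights achieve the upper bound. The lower bound holds for every measurable function of the $m$ current iterates, already on quadratic problems with Gaussian noise. In this setting, $m$ runs can therefore gain a factor of order $m^{1/q}$ and no more, and halving the variance takes $2^{(\pi/2+o(1))\kappa}$ runs as $\kappa\to\infty$.

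## 1 Introduction

Robust and constrained learning problems are often posed as min-max problems and solved with sampled gradients. Constant stepsizes are attractive here because the initial point is forgotten geometrically fast. The price is a stationary error. Smaller stepsizes lower this error but slow the method down, so one would like to lower it at a fixed convergence rate.

We study this question for the strongly convex strongly concave (SCSC) problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)\tag{1}$$

and the SAPD algorithm of Zhang, Aybat and Gürbüzbalaban [2]. Can, Gürbüzbalaban and Aybat [1] tie both stepsizes to the momentum parameter $\theta$. Their variance-reduced method, VR-SAPD, outputs the Richardson–Romberg extrapolation $2z_k^{(\theta)}-z_k^{(2\theta-1)}$ of two runs. Their theory concerns the mean, whose error falls from $\mathcal O(1-\theta)$ to $\mathcal O((1-\theta)^{3/2})$. They caution that the variance could increase, yet their experiments show a smaller variance for the last iterate. The variance has order $1-\theta$ and dominates the squared bias, so it decides the mean squared error.

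Bias reduction by extrapolation is well developed for stochastic gradient descent [3], for linear stochastic approximation [4], and for variational inequalities [5, 6]. Driving all runs with the same noise is a standard way to control the variance [7, 8]. For time-averaged stochastic gradient descent, it leaves the leading variance term unchanged [9]. Huo, Chen and Xie [10] bound the variance of extrapolation with many runs through the size of the weights. These works treat variance as a cost to be contained. We know of no earlier result that determines how much of it a combination of runs can remove.

**Contributions.** All results concern last iterates of runs that share their samples, under the parametrization of [1] and Assumptions 1 and 2 below. They hold as $\theta\to1$ with the number of runs and their proportions fixed.

- In Proposition 2, we show that extrapolation does reduce variance when $x$ and $y$ are uncoupled. The optimal factor is $1/\sum_j\gamma_j^{-1}$. For $\gamma=(1,2)$ it equals $2/3$, and the optimal weights are those of VR-SAPD.
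- In Proposition 3, we show that without a bound on the coupling, every choice of weights other than the slowest run alone increases the variance on some problem with $d_x=d_y=1$.
- Theorem 4, our main result, covers every coupling strength. The time constants $1/\gamma_j$ of the runs add in the $\ell^q$ norm, where $q=\pi/(2\operatorname{arccot}\kappa)$. Our upper and lower bounds agree up to an absolute constant, and their ratio tends to one as $\kappa\to\infty$. Corollary 5 gives the number of runs needed for a prescribed gain.
- In Theorem 6, we extend the lower bound from fixed weights to arbitrary measurable functions of the current iterates, in sufficiently high dimension.

Several ingredients are classical. Linearizing a constant-stepsize method around its solution goes back at least to Pflug [11]. The link between square functions and imaginary powers of an operator comes from McIntosh's functional calculus [12]. Our use of Blaschke products follows the Müntz–Szász theory [13]. The power law is analogous to Rosenblatt's power laws for the prediction error of deterministic processes [14, 15]. The one substantial theorem we use without proof is that of Crouzeix and Palencia [16], stated in Appendix A.4.

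**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The vector of ones is $\mathbf 1$. Complex powers use the principal branch. We set $z=(x,y)$, and $z_*$ is the saddle point of (1).

## 2 Preliminaries and Background

**SAPD Algorithm.** Starting from deterministic $z_0$ and $g_{-1}$, SAPD iterates

$$\begin{aligned}
g_k&=\tilde\nabla_yf(x_k,y_k,\zeta_k^y),\\
y_{k+1}&=y_k+\sigma\big((1+\theta)g_k-\theta g_{k-1}\big),\\
x_{k+1}&=x_k-\tau\tilde\nabla_xf(x_k,y_{k+1},\zeta_k^x).
\end{aligned}\tag{2}$$

As in [1], we take $\tau=\frac{1-\theta}{\mu_x\theta}$ and $\sigma=\frac{1-\theta}{\mu_y\theta}$.

**Assumption 1.** The function $f$ is $\mathcal C^3$ with bounded second and third derivatives. It is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, and $\|\nabla^2_{yx}f\|\le L_{yx}$ everywhere.

We call $\kappa_{yx}\triangleq L_{yx}/\sqrt{\mu_x\mu_y}$ the coupling condition number.

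**Assumption 2.** The sequences $\{\zeta_k^x\}$ and $\{\zeta_k^y\}$ are i.i.d. and independent of each other. Both partial gradient estimates are unbiased and Lipschitz in mean square as functions of $z$. At $z_*$ they have finite fourth moments and are not both almost surely zero.

This covers additive i.i.d. noise and mini-batch sampling from a smooth finite sum. A *problem* is a function together with an oracle satisfying both assumptions.

We measure errors by $\mu_x\|x-x_*\|^2+\mu_y\|y-y_*\|^2$, the limit as $\theta\to1$ of the metric used in [1]. After rescaling $x$ by $\sqrt{\mu_x}$ and $y$ by $\sqrt{\mu_y}$, **we assume from now on that $\mu_x=\mu_y=1$.** The metric is then Euclidean, $\tau=\sigma=(1-\theta)/\theta$, and $\kappa_{yx}$ is unchanged. Define

$$F\triangleq(\nabla_xf,-\nabla_yf),\qquad A\triangleq DF(z_*),$$

and let $C\ne0$ be the covariance of $(\tilde\nabla_xf,-\tilde\nabla_yf)$ at $z_*$. The symmetric part of $A$ is at least $I$, and its skew part has norm at most $\kappa_{yx}$.

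**Runs with shared samples.** Fix $1=\gamma_1<\dots<\gamma_m$. Let $z_k^j$ be the iterate of (2) with momentum $\theta_j=1-\gamma_j\epsilon$, where all runs use the same $\zeta_k^x$ and $\zeta_k^y$. The first run is the slowest. A fixed combination of the runs forgets its initialization at least at the geometric rate of that run, so we use the first run as the benchmark.

**Proposition 1.** *Under Assumptions 1 and 2, there is a constant $c$ such that, for all small $\epsilon$,*

$$\limsup_{k\to\infty}\Big\|\tfrac1\epsilon\,\mathbb E\big[(z_k^i-z_*)(z_k^j-z_*)^\top\big]-\Sigma_{ij}\Big\|\le c\sqrt\epsilon,
\qquad
\Sigma_{ij}\triangleq\gamma_i\gamma_j\int_0^\infty e^{-\gamma_itA}Ce^{-\gamma_jtA^\top}dt,$$

*and $\limsup_k\|\mathbb Ez_k^j-z_*\|\le c\epsilon$. The constant and the range of $\epsilon$ depend only on $\gamma$ and the bounds in the assumptions.*

Put $G_{ij}\triangleq\operatorname{tr}\Sigma_{ij}$ and $\mathcal V(w)\triangleq w^\top Gw/G_{11}$. For real weights with $\mathbf 1^\top w=1$, Proposition 1 gives

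$$\mathcal V(w)=\lim_{\epsilon\to0}\limsup_{k\to\infty}\frac{\mathbb E\|\sum_jw_jz_k^j-z_*\|^2}{\mathbb E\|z_k^1-z_*\|^2}.$$

The same limit holds with variances in place of mean squared errors. The best factor that can be guaranteed is

$$\rho(\gamma,\kappa)\triangleq\inf_{\mathbf 1^\top w=1}\ \sup_{\text{problems with }\kappa_{yx}\le\kappa}\mathcal V(w).$$

The supremum ranges over all dimensions and all values of the remaining constants.

**Planar problems.** Our hard instances are built from

$$f_s(x,y)=\tfrac12x^2+sxy-\tfrac12y^2,\qquad x,y\in\mathbb R,\tag{3}$$

with additive standard Gaussian noise. Here $\kappa_{yx}=|s|$ and $C=I_2$, and $e^{-tA}$ is $e^{-t}$ times a rotation through the angle $st$. Hence both diagonal entries of $\Sigma_{ij}$ equal $G_{ij}^{(s)}/2$, where

$$G^{(s)}_{ij}=\frac{2\gamma_i\gamma_j(\gamma_i+\gamma_j)}{(\gamma_i+\gamma_j)^2+s^2(\gamma_i-\gamma_j)^2},\qquad G_{11}^{(s)}=1.\tag{4}$$

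## 3 Limits of Variance Reduction for SAPD

We begin with the two extreme cases. Without coupling, every additional run helps.

**Proposition 2.** *On every problem with $\kappa_{yx}=0$, the minimum of $\mathcal V(w)$ subject to $\mathbf 1^\top w=1$ is $1/S$, where $S=\sum_j\gamma_j^{-1}$. It is attained at*

$$w_j=\frac1{S\gamma_j}\prod_{i\ne j}\frac{\gamma_i+\gamma_j}{\gamma_i-\gamma_j}.$$

With unrestricted coupling, no additional run helps. The reason is an identity: if $s$ is standard Cauchy, then (4) averages to $\min(\gamma_i,\gamma_j)$, the covariance of Brownian motion. On average, a faster run has the error of the slowest run plus an uncorrelated error.

**Proposition 3.** *Let $m\ge2$, $\mathbf 1^\top w=1$ and $\beta\triangleq\sum_jw_j\gamma_j$. There is a planar problem (3) on which*

$$\mathcal V(w)\ \ge\ \sum_{i,j}w_iw_j\min(\gamma_i,\gamma_j)\ \ge\ 1+\frac{(1-\beta)^2}{\gamma_m-1}.$$

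*The middle expression exceeds $1$ unless $w=(1,0,\dots,0)$.*

The number $\beta$ is the fraction of the first-order bias that survives extrapolation. Any weights that cancel this bias therefore multiply the worst-case variance by at least $\gamma_m/(\gamma_m-1)$.

The next result interpolates between the two cases. It does not require the weights to cancel any bias.

**Theorem 4.** *Let $0\le\kappa<\infty$, and define*

$$q\triangleq\frac{\pi}{2\operatorname{arccot}\kappa}\in[1,\infty),\qquad S\triangleq\sum_{j=1}^m\gamma_j^{-q}.$$

*For every $m$ and every $1=\gamma_1<\dots<\gamma_m$,*

$$\Big(\frac1{25qS}\Big)^{1/q}\ \le\ \rho(\gamma,\kappa)\ \le\ \Big(\frac{3q}{S}\Big)^{1/q}.$$

*The lower bound holds already over the planar problems (3) with $0\le s\le\kappa$. The upper bound is achieved by explicit weights that depend only on $\gamma$ and $\kappa$.*

We have $(25q)^{1/q}\le25$ and $(3q)^{1/q}\le3$, and both factors tend to one as $q\to\infty$. Thus

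$$\rho(\gamma,\kappa)\asymp\frac1{\|(1/\gamma_1,\dots,1/\gamma_m)\|_{\ell^q}},$$

and the ratio of the two sides tends to one as $\kappa\to\infty$, uniformly in $m$ and $\gamma$. Propositions 2 and 3 are the cases $q=1$ and $q=\infty$.

Since $S\le m$, with $S\to m$ as $\gamma_m\downarrow1$, and since $q\sim\pi\kappa/2$ as $\kappa\to\infty$, we obtain the following.

**Corollary 5.** *Over all choices of $m$ runs, $\frac1{25}m^{-1/q}\le\inf_\gamma\rho(\gamma,\kappa)\le3m^{-1/q}$. For $r>1$, achieving $\rho(\gamma,\kappa)\le1/r$ requires $m\ge r^q/(25q)$, and it is possible whenever $m>3qr^q$. For fixed $r$, the least number of runs is $r^{(\pi/2+o(1))\kappa}$ as $\kappa\to\infty$.*

One might hope to do better with weights computed from the iterates, or with a nonlinear rule. The next theorem rules this out.

**Theorem 6.** *Fix $\kappa$ and $\gamma$, and let $q$ and $S$ be as in Theorem 4. There are $n$ and $\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and every measurable map $\mathcal E:(\mathbb R^{2n})^m\to\mathbb R^{2n}$, there is a problem*

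$$f(x,y)=\tfrac12\|x-x_*\|^2+\langle x-x_*,K(y-y_*)\rangle-\tfrac12\|y-y_*\|^2,\qquad\|K\|\le\kappa,\tag{5}$$

*on $\mathbb R^n\times\mathbb R^n$, with additive standard Gaussian noise, such that in stationarity*

$$\mathbb E\|\mathcal E(z^1,\dots,z^m)-z_*\|^2\ \ge\ (25qS)^{-1/q}\ \mathbb E\|z^1-z_*\|^2 .$$

**Remark 1.** Theorem 6 also bears on the accelerated regime, where $\epsilon$ has order $1/\kappa$. Fix $\gamma$, and let $\kappa\to\infty$ and $\epsilon\to0$ in any manner. Applying the theorem with a fixed coupling bound $\kappa'\le\kappa$, and then letting $\kappa'\to\infty$, shows that the worst-case ratio of every rule has limit inferior at least one.

**Remark 2.** The weights in the upper bound can be very large, and $\epsilon$ must then be correspondingly small. Their purpose is to show that the lower bound is sharp.

## 4 Numerical Examples

The values in this section are evaluations of the formulas above, not simulations.

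VR-SAPD has $\gamma=(1,2)$ and $w=(2,-1)$. If its two runs use independent samples, Proposition 1 gives the ratio $4\cdot1+1\cdot2=6$ on every problem. If they share samples, (4) gives

$$\mathcal V(2,-1)=6-\frac{48}{9+s^2}$$

on the planar problem $f_s$. This equals $2/3$ at $s=0$, exceeds one when $s^2>3/5$, and tends to $6$ as $s\to\infty$. Shared samples and weak coupling can thus produce a real gain. The experiments in [1] include projections and lie outside our assumptions.

The table shows how many runs it takes to halve the worst-case variance. The first row follows from Proposition 2 and the others from Corollary 5.

| $\kappa$ | $q$ | necessary | sufficient |
|---|---|---|---|
| $0$ | $1$ | $3$ | $3$ |
| $10$ | $15.76$ | $140$ | $2.7\times10^{6}$ |
| $20$ | $31.44$ | $3.7\times10^{6}$ | $2.8\times10^{11}$ |
| $50$ | $78.55$ | $2.2\times10^{20}$ | $1.1\times10^{26}$ |

For comparison, doubling the batch size halves the limiting variance on every problem, at the cost of twice as many samples.

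## 5 Conclusion

In the limit $\theta\to1$, we determined how far the last-iterate variance of SAPD can be lowered by combining runs that share samples. The gain is linear in the number of runs without coupling, and a constant gain costs exponentially many runs under strong coupling. Our results do not cover time averages, constraints, or runs whose ratio $\tau/\sigma$ departs from the parametrization of [1].

## A Appendix

### A.1 Proof of Proposition 1

Take $z_*=0$, and consider one run with a small stepsize $h=(1-\theta)/\theta$. The constant $c$ may change from line to line. Extend the samples to negative times, and let $\mathcal F_k$ be generated by the samples with index less than $k$. Write

$$\tilde F_k(z)\triangleq\big(\tilde\nabla_xf(z,\zeta_k^x),-\tilde\nabla_yf(z,\zeta_k^y)\big),\qquad\xi_k\triangleq\tilde F_k(0),\qquad\delta^2\triangleq\operatorname{tr}C.$$

The map $F$ is $1$-strongly monotone and $L$-Lipschitz for some $L$.

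**A perturbed recursion.** We use the standard change of variables for optimistic methods, $u_k\triangleq(x_k,\,y_k-h\theta g_{k-1})$. Then (2) becomes

$$u_{k+1}=u_k-h\big(F(u_k)+a_k+\xi_k+n_k\big),$$

where

$$n_k\triangleq\tilde F_k(u_k)-F(u_k)-\xi_k,\qquad a_k\triangleq\big(\tilde\nabla_xf(x_k,y_{k+1},\zeta_k^x),-g_k\big)-\tilde F_k(u_k).$$

Both $\xi_k$ and $n_k$ are centered given $\mathcal F_k$. Moreover,

$$z_k-u_k=(0,h\theta g_{k-1}),\qquad(x_k,y_{k+1})-u_k=(0,h(1+\theta)g_k).$$

Put $U_k\triangleq\mathbb E\|u_k\|^2$ and $H_k\triangleq\mathbb E\|g_{k-1}\|^2$. Since $\zeta_k^x$ is independent of $\mathcal F_k$ and $\zeta_k^y$, Assumption 2 gives

$$\mathbb E\|n_k\|^2\le cU_k,\qquad\mathbb E\|a_k\|^2\le ch^2(H_k+H_{k+1}),\qquad H_{k+1}\le c(\delta^2+U_k+h^2H_k).\tag{6}$$

We use the following estimate twice. Suppose $e_{k+1}=e_k-h(D_k+r_k+n_k')$, where $e_k$ and $D_k$ are $\mathcal F_k$-measurable and

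$$\langle D_k,e_k\rangle\ge\|e_k\|^2,\qquad\|D_k\|\le L\|e_k\|,\qquad\mathbb E[n_k'\mid\mathcal F_k]=0.$$

Expand the square and use $2\|e_k\|\|r_k\|\le\frac12\|e_k\|^2+2\|r_k\|^2$. For $h\le1/(6L^2)$, this yields

$$\mathbb E\|e_{k+1}\|^2\le(1-h)\mathbb E\|e_k\|^2+3h\,\mathbb E\|r_k\|^2+3h^2\,\mathbb E\|n_k'\|^2.\tag{7}$$

**Moment bounds.** Apply (7) with $e_k=u_k$, $D_k=F(u_k)$, $r_k=a_k$ and $n_k'=\xi_k+n_k$. Together with (6), for small $h$ it gives

$$U_{k+1}+h^2H_{k+1}\le(1-h/2)(U_k+h^2H_k)+ch^2\delta^2.\tag{8}$$

Hence $\limsup_kU_k\le ch$. By (6), we also have $\limsup_kH_k\le c$.

**Linearization.** For small $h$, $\|I-hA\|\le1-h/2$. The stationary process

$$\ell_k\triangleq-h\sum_{l\ge0}(I-hA)^l\xi_{k-1-l}$$

satisfies $\ell_{k+1}=\ell_k-h(A\ell_k+\xi_k)$. Independent centered vectors satisfy

$$\mathbb E\Big\|\sum_lX_l\Big\|^4\le3\Big(\sum_l\mathbb E\|X_l\|^2\Big)^2+\sum_l\mathbb E\|X_l\|^4,$$

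so $\mathbb E\|\ell_k\|^4\le ch^2$. The bound on the third derivatives then gives $\mathbb E\|F(\ell_k)-A\ell_k\|^2\le ch^2$.

Apply (7) with $e_k=u_k-\ell_k$, $D_k=F(u_k)-F(\ell_k)$, $r_k=F(\ell_k)-A\ell_k+a_k$ and $n_k'=n_k$. We obtain $\limsup_k\mathbb E\|u_k-\ell_k\|^2\le ch^2$, and therefore

$$\limsup_k\mathbb E\|z_k-\ell_k\|^2\le ch^2.\tag{9}$$

Since $\mathbb E\ell_k=0$, this proves the bound on the mean.

**Cross-covariances.** Run $j$ has stepsize $h_j=\gamma_j\epsilon+\mathcal O(\epsilon^2)$. The matrix $X\triangleq\mathbb E[\ell_k^i(\ell_k^j)^\top]$ has norm at most $c\epsilon$ and satisfies

$$h_iAX+h_jXA^\top=h_ih_j(C+AXA^\top).$$

Thus $Y=X/\epsilon$ solves $\gamma_iAY+\gamma_jYA^\top=\gamma_i\gamma_jC+\mathcal O(\epsilon)$. Solving this Sylvester equation by its integral formula, and using $\|e^{-tA}\|\le e^{-t}$, gives $Y=\Sigma_{ij}+\mathcal O(\epsilon)$. Combining this with (9) and the Cauchy–Schwarz inequality completes the proof. ∎

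### A.2 Proof of Proposition 2

Here $A$ is symmetric, so $G_{ij}=\frac{\gamma_i\gamma_j}{\gamma_i+\gamma_j}\operatorname{tr}(CA^{-1})$. With $t_j=1/\gamma_j$, we get $\mathcal V(w)=w^\top Pw$, where $P_{ij}=2/(t_i+t_j)$. This matrix is positive definite, being the Gram matrix of the functions $u\mapsto\sqrt2e^{-t_ju}$ on $(0,\infty)$.

Partial fractions give

$$1-\prod_j\frac{\lambda-t_j}{\lambda+t_j}=\sum_j\frac{2c_j}{\lambda+t_j},\qquad c_j=t_j\prod_{i\ne j}\frac{t_j+t_i}{t_j-t_i}.$$

Setting $\lambda=t_i$ shows that $Pc=\mathbf 1$. Multiplying by $\lambda$ and letting $\lambda\to\infty$ shows that $\mathbf 1^\top c=S$. The constrained minimizer is therefore $c/S$, with value $1/S$. ∎

### A.3 Proof of Proposition 3

For $a>0$ and real $b$,

$$\frac1\pi\int_{\mathbb R}\frac{a}{a^2+b^2s^2}\,\frac{ds}{1+s^2}=\frac1{a+|b|}.$$

By (4), the Cauchy average of $G_{ij}^{(s)}$ is $2\gamma_i\gamma_j/(\gamma_i+\gamma_j+|\gamma_i-\gamma_j|)=\min(\gamma_i,\gamma_j)$. Some $s$ makes $w^\top G^{(s)}w$ at least as large as its average, which proves the first inequality.

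Define the step function

$$U(t)\triangleq\sum_{j:\gamma_j>t}w_j,\qquad t>0.\tag{10}$$

It equals $1$ on $(0,1)$, so

$$\sum_{i,j}w_iw_j\min(\gamma_i,\gamma_j)=\int_0^\infty U^2=1+\int_1^{\gamma_m}U^2,\qquad\int_1^{\gamma_m}U=\beta-1.$$

The Cauchy–Schwarz inequality gives the second inequality. Finally, $\int_1^{\gamma_m}U^2$ vanishes only if $w_2=\dots=w_m=0$. ∎

### A.4 Proof of Theorem 4

Set $\psi\triangleq\operatorname{arccot}\kappa=\pi/(2q)$ and $\phi_0\triangleq\arctan\kappa=\pi/2-\psi$. We use the Mellin transform and its Plancherel identity,

$$\mathcal Mg(\eta)\triangleq\int_0^\infty g(t)\,t^{-1/2+i\eta}\,dt,\qquad\int_0^\infty|g|^2=\frac1{2\pi}\int_{\mathbb R}|\mathcal Mg|^2.$$

For real weights $w$, define $W(\eta)\triangleq\sum_jw_j\gamma_j^{1/2-i\eta}$. The first lemma separates the weights from the problem.

**Lemma 7.** *For each problem there is a probability density $p$ on $\mathbb R$ such that $\mathcal V(w)=\int|W|^2p$ for all real $w$. If $\kappa_{yx}\le\kappa$, then*

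$$p(\eta)\le\frac{27}{\cosh2\psi\eta}.\tag{11}$$

*For the planar problem with $s=\tan\phi$, the density is*

$$p_\phi(\eta)=\frac{\cos\phi\,\cosh2\phi\eta}{\cosh\pi\eta}.$$

*Proof.* We have

$$w^\top Gw=\int_0^\infty\Big\|\sum_jw_j\gamma_je^{-\gamma_jtA}C^{1/2}\Big\|_F^2\,dt.$$

The Mellin transform of $t\mapsto\gamma_je^{-\gamma_jtA}$ is $\gamma_j^{1/2-i\eta}\,\Gamma(\frac12+i\eta)A^{-1/2-i\eta}$, and $|\Gamma(\frac12+i\eta)|^2=\pi/\cosh\pi\eta$. Therefore

$$w^\top Gw=\int|W(\eta)|^2\frac{N(\eta)}{2\cosh\pi\eta}\,d\eta,\qquad N(\eta)\triangleq\|A^{-1/2-i\eta}C^{1/2}\|_F^2.$$

Taking $w=(1,0,\dots,0)$ shows that $p\triangleq N/(2G_{11}\cosh\pi\eta)$ integrates to one. In the planar case, $A$ is normal with eigenvalues $e^{\pm i\phi}/\cos\phi$. So $N=2\cos\phi\cosh2\phi\eta$, and $G_{11}=1$.

The Crouzeix–Palencia theorem [16] states that if $g$ is holomorphic near the numerical range of a matrix $A$, then $\|g(A)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on that range. Our numerical range lies in $\{\operatorname{Re}\lambda\ge1,\ |\operatorname{Im}\lambda|\le\kappa\}$, where $|\arg\lambda|\le\phi_0$. Hence $\|A^{i\eta}\|\le(1+\sqrt2)e^{\phi_0|\eta|}$. For all $\eta$ and $\eta'$, it follows that

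$$N(\eta)\le(1+\sqrt2)^2e^{2\phi_0|\eta|}e^{\pi|\eta'|}N(\eta').$$

Multiply by $e^{-\pi|\eta'|}/\cosh\pi\eta'$, whose integral is $2\ln2/\pi$, and integrate over $\eta'$. This gives

$$p(\eta)\le\frac{\pi(1+\sqrt2)^2}{2\ln2}\,\frac{e^{2\phi_0|\eta|}}{\cosh\pi\eta}.$$

Finally, $e^{2\phi_0|\eta|}\cosh2\psi\eta\le e^{\pi|\eta|}\le2\cosh\pi\eta$, and $\pi(1+\sqrt2)^2/\ln2<27$. ∎

Next we find a mixture of planar problems whose density has the same exponential decay rate as (11). Let $\nu$ be the law of $\min(|X|,\kappa)$ for a standard Cauchy variable $X$, and put $\bar G\triangleq\int G^{(s)}\nu(ds)$. Under $\nu$, the angle $\phi=\arctan s$ has density $2/\pi$ on $[0,\phi_0)$ and an atom of mass $2\psi/\pi$ at $\phi_0$.

**Lemma 8.** *The density $\bar p\triangleq\int p_{\arctan s}\,\nu(ds)$ satisfies*

$$\bar p(\eta)\ge\frac{2}{\pi(1+4\eta^2)\cosh2\psi\eta}.$$

*Proof.* Put $u=2|\eta|$. Direct integration gives $\bar p=2J/\big(\pi(1+u^2)\cosh(\pi u/2)\big)$, where

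$$J=\big(\cos\psi+(1+u^2)\psi\sin\psi\big)\cosh\phi_0u+u\sin\psi\,\sinh\phi_0u.$$

For $0\le\psi\le\pi/2$, we have $\cos\psi+\psi\sin\psi\ge1$ and

$$(\psi-\sin\psi)\phi_0\le\frac{\psi^3}6\cdot\frac\pi2\le\frac2\pi\psi^2\le\psi\sin\psi.$$

Since $\sinh\phi_0u\le\phi_0u\cosh\phi_0u$, the last display implies

$$u^2\psi\sin\psi\,\cosh\phi_0u\ge(\psi-\sin\psi)\,u\sinh\phi_0u.$$

Consequently,

$$J\ge\cosh\phi_0u+\psi u\sinh\phi_0u\ge\cosh\phi_0u+\tanh(\psi u)\sinh\phi_0u=\frac{\cosh(\pi u/2)}{\cosh\psi u}.\qquad∎$$

Both halves of the theorem use the Blaschke product

$$B(\lambda)\triangleq\prod_{j=1}^m\frac{\lambda_j-\lambda}{\lambda_j+\lambda},\qquad\lambda_j\triangleq\gamma_j^q.$$

It satisfies $B(0)=1$, $B(\lambda_j)=0$, and $|B|\le1$ on the closed right half-plane. On the imaginary axis,

$$|B'(it)|=\sum_j\frac{2\lambda_j}{\lambda_j^2+t^2}\le2S.\tag{12}$$

**Lemma 9.** *If $\mathbf 1^\top w=1$, then $w^\top\bar Gw\ge(9eqS)^{-1/q}$.*

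*Proof.* The function $U$ of (10) has Mellin transform $\overline{W(\eta)}/(\frac12+i\eta)$. By Lemmas 7 and 8,

$$w^\top\bar Gw\ge\frac1{2\pi}\int\frac{|\mathcal MU(\eta)|^2}{\cosh2\psi\eta}\,d\eta.\tag{13}$$

We bound the right side from below by pairing $U$ with a test function. Put $\lambda_0\triangleq1/(9qS)$ and $\gamma_0\triangleq\lambda_0^{1/q}$, and define

$$\Psi(v)\triangleq v(1+v^q)^{-1/q},\qquad\Phi(t)\triangleq1-B(t^q)\big(1-\Psi(t/\gamma_0)\big).$$

The function $\Phi$ is holomorphic for $|\arg t|<2\psi$ and real on the positive axis. It satisfies $\Phi(0)=0$ and $\Phi(\gamma_j)=1$ for every $j$. Hence

$$1=\sum_jw_j\Phi(\gamma_j)=\int_0^\infty U\Phi'.$$

Note that $\Psi'(v)=(1+v^q)^{-1-1/q}$. In the sector $|\arg t|\le\psi$, the derivative $\Phi'$ is bounded near zero and is $\mathcal O(|t|^{-q-1})$ at infinity. We may therefore rotate the contour:

$$\mathcal M\Phi'(\eta)=e^{\pm i\psi/2\,\mp\,\psi\eta}\int_0^\infty\Phi'(re^{\pm i\psi})\,r^{-1/2+i\eta}\,dr.$$

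Apply Plancherel's identity on each ray and average. Since $|\Phi'|$ is the same on the two rays,

$$\frac1{2\pi}\int|\mathcal M\Phi'|^2\cosh2\psi\eta\,d\eta=\int_0^\infty|\Phi'(re^{i\psi})|^2\,dr\triangleq I.$$

Parseval's formula, the Cauchy–Schwarz inequality and (13) now give

$$1\le(w^\top\bar Gw)\,I.\tag{14}$$

It remains to estimate $I$. On the ray $v=re^{i\psi}$ we have $v^q=ir^q$, so $|\Psi|\le1$ and $|\Psi'|\le r^{-q-1}$. Since $\Psi\to1$ at infinity, it follows that $|1-\Psi|\le\min(2,r^{-q}/q)$. Also,

$$\int_0^\infty|\Psi'|^2\,dr=\int_0^\infty(1+r^{2q})^{-1-1/q}\,dr\le\int_0^\infty(1+r^{2q})^{-1-1/(2q)}\,dr=1.$$

Differentiating $\Phi$ gives

$$\gamma_0\Phi'(\gamma_0v)=B(\lambda_0v^q)\Psi'(v)-q\lambda_0v^{q-1}B'(\lambda_0v^q)\big(1-\Psi(v)\big).$$

The first term has $L^2(dr)$ norm at most $1$. By (12), the second is bounded in modulus by $2\lambda_0S\min(2qr^{q-1},1/r)$. Splitting at $r=(2q)^{-1/q}$,

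$$\int_0^\infty\min(2qr^{q-1},1/r)^2\,dr=(2q)^{1/q}\Big(1+\frac1{2q-1}\Big)\le2e^{2/e}<4.2.$$

So the second term has norm at most $4.1\lambda_0S=4.1/(9q)$. Therefore

$$I\le\gamma_0^{-1}\Big(1+\frac{4.1}{9q}\Big)^2\le\gamma_0^{-1}e^{1/q}=(9eqS)^{1/q}.$$

The lemma follows from (14). ∎

**Lower bound.** The number $w^\top\bar Gw$ is an average of $\mathcal V(w)$ over planar problems with $0\le s\le\kappa$. Since $9e<25$, Lemma 9 proves the lower bound.

**Upper bound.** Put $\chi\triangleq2+\ln q$, so that $\chi\le2q$. If $S\le\chi$, then $3q/S\ge1$ and the slowest run alone suffices. Otherwise, we choose the weights to imitate a slower run. Redefine

$$\lambda_0\triangleq\chi/S<1,\qquad\gamma_0\triangleq\lambda_0^{1/q},\qquad b\triangleq B(\lambda_0),\qquad\alpha\triangleq\tfrac12(1+1/q)\in(\tfrac12,1].$$

Since $(1-t)/(1+t)\le e^{-2t}$ on $[0,1)$,

$$0<b\le e^{-2\lambda_0S}=e^{-4}q^{-2}.\tag{15}$$

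Because $B(-\lambda_0)=1/b$, there are real numbers $c_j$ such that

$$R(\lambda)\triangleq\frac{bB(\lambda)}{\lambda+\lambda_0}=\frac1{\lambda+\lambda_0}-\sum_{j=1}^m\frac{c_j}{\lambda+\lambda_j}.$$

Define

$$\tilde w_j\triangleq c_j(\lambda_0/\lambda_j)^\alpha,\qquad w\triangleq\tilde w/(\mathbf 1^\top\tilde w).$$

First we show that $\mathbf 1^\top\tilde w$ is close to one. For $\alpha<1$, the identity $\lambda^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{t^{-\alpha}}{t+\lambda}\,dt$ gives

$$1-\mathbf 1^\top\tilde w=\lambda_0^\alpha\,\frac{\sin\pi\alpha}\pi\int_0^\infty t^{-\alpha}R(t)\,dt.$$

Since $|R(t)|\le b/(t+\lambda_0)$, we obtain

$$|1-\mathbf 1^\top\tilde w|\le b.\tag{16}$$

For $\alpha=1$, we have $1-\mathbf 1^\top\tilde w=\lambda_0R(0)=b$, so (16) holds as well.

Next, let $E_j(\eta)\triangleq\gamma_j^{1/2-i\eta}$ for $0\le j\le m$. Let $\langle\cdot,\cdot\rangle_*$ be the inner product of $L^2(d\eta/\cosh2\psi\eta)$. The Fourier transform $\int e^{-i\eta u}\,d\eta/\cosh2\psi\eta=q/\cosh(qu/2)$ yields

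$$\langle E_i,E_j\rangle_*=\frac{2q(\lambda_i\lambda_j)^\alpha}{\lambda_i+\lambda_j}.$$

Thus $\Delta\triangleq E_0-\sum_{j\ge1}\tilde w_jE_j$ satisfies $\langle\Delta,E_i\rangle_*=2q(\lambda_0\lambda_i)^\alpha R(\lambda_i)$. This vanishes for $i\ge1$, so

$$\|\Delta\|_*^2=\langle\Delta,E_0\rangle_*=2q\lambda_0^{2\alpha}\frac{b^2}{2\lambda_0}=q\gamma_0b^2.$$

Now take any problem with $\kappa_{yx}\le\kappa$, and let $p$ be its density. Since $|E_0|^2=\gamma_0$, the triangle inequality in $L^2(p)$ and (11) give

$$\sqrt{\mathcal V(\tilde w)}\le\sqrt{\gamma_0}+\sqrt{27}\,\|\Delta\|_*=\sqrt{\gamma_0}\big(1+\sqrt{27q}\,b\big).$$

By (15), $\sqrt{27q}\,b\le0.096/q$ and $-\ln(1-b)\le0.019/q$. Using (16), we conclude that

$$\mathcal V(w)\le\gamma_0\Big(\frac{1+\sqrt{27q}\,b}{1-b}\Big)^2\le\gamma_0e^{1/(4q)}=\Big(\frac{e^{1/4}\chi}S\Big)^{1/q}\le\Big(\frac{3q}S\Big)^{1/q}.\qquad∎$$

### A.5 Proof of Theorem 6

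By the singular value decomposition, a problem (5) is a translated and rotated direct sum of $n$ planar problems with $0\le s\le\kappa$. On each of these, SAPD is a linear recursion with Gaussian input. The recursion is stable for small $\epsilon$, by (8) with $\delta=0$. So the runs have a unique joint stationary law, which is Gaussian. Proposition 1 applies to this law uniformly in $s\in[0,\kappa]$. In particular,

$$\mathbb E\|z^1-z_*\|^2=n\epsilon\big(1+\mathcal O(\sqrt\epsilon)\big),\tag{17}$$

uniformly in $n$, $K$ and $z_*$.

**A random instance.** Take $K=O_x\operatorname{diag}(s_1,\dots,s_n)O_y^\top$, where the $s_l$ have law $\nu$, the matrices $O_x$ and $O_y$ are Haar orthogonal, and all are independent. Let $e=(e^1,\dots,e^m)$ collect the stationary errors $e^j=z^j-z_*$. The law of $e$ does not depend on $z_*$. It is invariant under the group $O(n)\times O(n)$, acting on the primal and dual parts of all the errors.

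Let $v_x$ be the point of least norm in the affine hull of $e_x^1,\dots,e_x^m$. Define $v_y$ in the same way, and put $v=(v_x,v_y)$. We first show that no rule has worst-case risk below $\mathbb E\|v\|^2$.

**Reduction to the affine hull.** Define $\iota(e)\triangleq(e^j-2v)_{j\le m}$. Each $e_x^j-v_x$ is orthogonal to $v_x$, and likewise for the dual parts. Hence $\iota(e)=Q_ee$, where $Q_e\in O(n)\times O(n)$ is a pair of reflections; we take the identity in a block where $v$ vanishes.

The map $\iota$ commutes with the group action. If $Q$ is Haar distributed and independent of $e$, then

$$\iota(e)\overset d=\iota(Qe)=QQ_ee\overset d=Qe\overset d=e.$$

So the map $(z_*,e)\mapsto(z_*+2v,\iota(e))$ preserves the product of Lebesgue measure and the law of $e$. It also leaves every $z^j=z_*+e^j$ unchanged, and hence leaves $\hat z\triangleq\mathcal E(z^1,\dots,z^m)$ unchanged.

Give $z_*$ an independent $\mathcal N(0,\varsigma^2I)$ prior with density $\varphi_\varsigma$. Averaging the Bayes risk with its image under this map shows that it equals

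$$\frac12\,\mathbb E\int\Big(\varphi_\varsigma(z_*)\|\hat z-z_*\|^2+\varphi_\varsigma(z_*+2v)\|\hat z-z_*-2v\|^2\Big)\,dz_*.$$

Since $\|a\|^2+\|a-2v\|^2\ge2\|v\|^2$ for every vector $a$, this is at least

$$\mathbb E\Big[\|v\|^2\int\min\big(\varphi_\varsigma(z_*),\varphi_\varsigma(z_*+2v)\big)\,dz_*\Big].$$

The inner integral increases to one as $\varsigma\to\infty$. Therefore, for every $\mathcal E$,

$$\sup_{K,z_*}\mathbb E\|\hat z-z_*\|^2\ge\mathbb E\|v\|^2.\tag{18}$$

**Distance to the affine hull.** For a positive semidefinite matrix $P$, let $M(P)\triangleq\min_{\mathbf 1^\top w=1}w^\top Pw$. Then $\|v_x\|^2=M(P^x)$, where $P^x$ is the Gram matrix of $e_x^1,\dots,e_x^m$.

After undoing the rotations, $P^x$ is a sum of $n$ i.i.d. matrices, one for each planar block. By Proposition 1 and (4), each has mean $\frac\epsilon2(\bar G+\mathcal O(\sqrt\epsilon))$. Its entries have second moments $\mathcal O(\epsilon^2)$, because the errors are Gaussian given $s_l$. By Chebyshev's inequality, $2P^x/(n\epsilon)\to\bar G$ in probability as $n\to\infty$ and $\epsilon\to0$ jointly. The same holds for the dual Gram matrix.

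The matrix $\bar G$ is positive definite, since $w^\top\bar Gw=\int|W|^2\bar p$ and the $\gamma_j$ are distinct. Near $\bar G$, the function $M(P)=1/(\mathbf 1^\top P^{-1}\mathbf 1)$ is therefore continuous. Fatou's lemma and Lemma 9 give

$$\liminf_{n\to\infty,\ \epsilon\to0}\frac{\mathbb E\|v\|^2}{n\epsilon}\ge M(\bar G)\ge(9eqS)^{-1/q}>(25qS)^{-1/q}.$$

Choose $n$ large and $\epsilon_0$ small. The strict inequality, together with (17) and (18), proves the theorem. ∎
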